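# Nonparametric intensity estimation for Cox processes from a wandering quarter chain

Claude

*Autonomous unpublished manuscript*

In wandering quarter sampling a surveyor moves repeatedly to the nearest object in a forward cone. The pattern thereby selects the ground that is inspected, and the available correction for the resulting bias needs a model fitted to other data. We show that the chain alone suffices for stationary Cox processes whose driving field is bounded, is bounded away from zero and has finite range of dependence. For this class we determine the minimax error in estimating the intensity from $m$ independent chains of $n$ steps. Up to constants in the exponent, it is $\exp\{-(\log m+\sqrt{\log n})\}$. Under isotropy one chain also yields the $K$-function. A related estimator, which needs no prior information, is consistent for a class of Neyman–Scott processes with positive driving field, including all Thomas processes. Smoothness of the field does not in general restore a polynomial rate, and if the field may vanish then no estimator based on one chain is consistent throughout the class.

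*Keywords:* Cox process; distance sampling; identifiability; $K$-function; minimax rate; preferential sampling; wandering quarter sampling

## 1. Introduction

Locating a random point in a forest costs much more than measuring the distance from one tree to the next. The wandering quarter method of Catana (1963) exploits this by replacing many random points with one long chain of tree-to-tree steps. Its value depends on how much such a chain can say when the trees do not form a Poisson process.

Hall, Melville and Welsh (2001) developed the Poisson theory. For clustered patterns they proposed a simulation-based bias correction, in which every feature of the model except the intensity comes from outside the survey. The choice of model matters: in one of their experiments the average corrected estimate ranges from 2.92 to 4.53, the true value being 4. They also doubted that a chain holds enough information to estimate the remaining features. Two questions are therefore left open. Can a chain correct its own bias? If so, how many random points is a long chain worth?

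In this paper we answer both questions for Cox processes whose driving field lies between two positive constants and has finite range of dependence. No parametric form or smoothness is assumed. One chain of $n$ steps estimates the intensity, and under isotropy the $K$-function, with error at most of order $\exp(-c\sqrt{\log n})$. For the intensity this is optimal apart from the value of $c$. Consequently $n$ steps are worth $m$ single measurements from independent random points, where
$$\log m\asymp\sqrt{\log n}.$$
For a Poisson process and Catana's cone they are worth $n$ such measurements. We also prove consistency for a class of Neyman–Scott processes, and show that positivity of the field cannot be dropped.

The estimator imitates a surveyor who may put down artificial stepping stones, and so steer to a target chosen independently of the pattern. A stone can be imitated by a signed combination of rare events, in which the real chain passes through several objects lying very close together. The lower bound rests on a small configuration that hides a spot from every chain starting outside it.

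Distance methods designed for non-Poisson patterns, such as those of Diggle (1975), Patil, Burnham and Kovner (1979), Kleinn and Vilčko (2006) and Huang *et al.* (2026), draw their precision from many sampling points. Chains of the present type have been studied in Poisson processes with deterministic intensity by Baccelli and Bordenave (2007) and Bonichon and Marckert (2011). Our difficulty is a form of preferential sampling, which Diggle, Menezes and Su (2010) treat parametrically.

The closest result in spirit is that of Adelman and Enriquez (2004), who recover the law of a random environment from one trajectory of a random walk. Their method relies on returns to a site, and they show that recovery can fail for a walk that never returns. A wandering quarter chain never returns, and runs of nearly coincident objects take the place of repeated visits. We know of no earlier nonparametric consistency theorem or minimax bound for this scheme.

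Three ingredients are borrowed. The stones are placed by rejection sampling, as in Lewis and Shedler (1979). Extrapolation with alternating weights goes back at least to Good and Toulmin (1956). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

To describe the scheme, fix $\theta\in(0,\pi/2)$ and let $\mathcal C=\{z\neq0:|\arg z|\le\theta\}$. Catana's choice is $\theta=\pi/4$. Put $P_0=0$, and let $P_i$ be the object in $P_{i-1}+\mathcal C$ nearest to $P_{i-1}$. A chain of $n$ steps consists of the vertices $P_1,\dots,P_n$, or equivalently of the lengths $X_i$ and the bearings of its steps. Write $\mathcal F_i=\sigma(P_1,\dots,P_i)$.

The objects form a stationary Cox process. That is, $\Lambda$ is a stationary, jointly measurable, non-negative random field, and given $\Lambda$ the objects form a Poisson process with intensity function $\Lambda$. We wish to estimate $\lambda=E\Lambda(0)$. Let $\mathcal P(a,b,R)$ be the class of such processes for which $a\le\Lambda\le b$ and the restrictions of $\Lambda$ to any two sets more than $R$ apart are independent. Let $\mathcal P_{\rm iso}(a,b,R)$ be the subclass in which $\Lambda$ is isotropic.

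Section 2 constructs the estimators and Section 3 states their properties. Proofs are in the Appendix. The letters $c$ and $C$ denote positive constants whose values may change.

## 2. Methodology

### 2.1. Distribution of a chain

Let $W(z,r)=\{y\in z+\mathcal C:|y-z|<r\}$, a sector of area $\theta r^2$. The sectors searched at successive steps can overlap when $\theta>\pi/4$. To allow for this, put
$$\phi=\min(\theta,\tfrac12\pi-\theta),\qquad \kappa=\tfrac14\tan\phi\le\tfrac14,$$
and let $\mathcal C'=\{z\ne0:|\arg z|\le\phi\}$. A vector in $\mathcal C$ and a vector in $\mathcal C'$ have non-negative inner product. Hence
$$z\in(z'+\mathcal C)\setminus W(z',r)\quad\text{implies}\quad (z+\mathcal C')\cap W(z',r)=\emptyset.\tag{2.1}$$

By the multivariate Mecke formula (Last and Penrose 2018, Chapter 4), in a Poisson process with intensity function $f$ the first $j$ vertices after a starting point $z_0$ have density
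$$p_f(z_1,\dots,z_j)=I\,\exp\Big(-\int_Vf\Big)\prod_{i=1}^jf(z_i),\qquad V=\bigcup_{i=1}^jW(z_{i-1},|z_i-z_{i-1}|).\tag{2.2}$$
Here $I$ is the indicator that every step lies in $\mathcal C$ and no $z_i$ lies in $V$.

Let $V_i$ be the ground searched in the first $i$ steps of the observed chain. Given $\Lambda$ and $\mathcal F_i$, the subsequent vertices have density (2.2) with $z_0=P_i$ and $f=\Lambda1_{V_i^c}$. By (2.1), $V_i$ does not meet $P_i+\mathcal C'$.

### 2.2. A guided walk

The tuning constants are $0<a\le b$, a length $\ell\ge1$ and an integer $k\ge1$. Put
$$M=\lceil4kb/a\rceil,\qquad \Gamma(\beta)=(1+\beta\ell^2)^k(1+2\beta/b)^M,$$
$$\delta=\frac{\kappa^2e^{-2k}}{64k^2(1+b)\ell\,\Gamma(b)},\qquad \epsilon=\frac{\delta}{2M},\qquad q=(\kappa\epsilon)^2,\tag{2.3}$$
and let $T=\{(r,y):e^{-k}\le r\le\ell,\ |y|\le\kappa r/2\}$.

Fix a start $z_0$ and a target $x\in z_0+T$. For a position $z$, write $x-z=(r,y)$ and define
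$$\sigma=\kappa r-|y|,\qquad d(z)=\tfrac14\sigma\,(1,\,3\kappa\operatorname{sgn}y),$$
with $\operatorname{sgn}0=1$. Lemma A.1 shows that $\sigma>0$ at every position arising below. Just beyond $z+d(z)$ lies a row of squares of area $q$,
$$Q_j(z)=z+d(z)+(j\epsilon,0)+[0,\kappa\epsilon]^2,\qquad1\le j\le M.$$
Their points are within $\delta$ of $z+d(z)$ and of one another. Any step from $z$ or $z+d(z)$ into a square, or from one square into a later one, lies in $\mathcal C'$.

Consider the following thought experiment in a Poisson process with intensity $f\le b$. A walker starts at $z_0$ and performs $k$ rounds. A round starting at $z$ has two possible forms.

1. If $W(z,|d(z)|)$ contains an object, the walker moves to the nearest one. We call this a *hit*.
2. Otherwise the walker draws uniform points, called *probes*, from $Q_1(z),Q_2(z),\dots$ in turn. A probe at $y$ succeeds with probability $f(y)/b$, and the walker moves to the first successful probe.

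The walk is abandoned if it needs more than $M$ probes in all. When $f\ge a$ and $k$ is large, it ends exponentially close to $x$ except with exponentially small probability.

The surveyor cannot perform this walk. However, a hit or a successful probe contributes a factor proportional to $f$ to its density, just as a vertex does in (2.2). A failed probe contributes $1-f/b$. We may read the term $1$ as the absence of a vertex, and the term $-f/b$ as a vertex with negative weight.

### 2.3. Estimators

Use the letter $\mathsf H$ for a hit, $\mathsf S$ for a success, and $\mathsf O$ and $\mathsf F$ for the terms $1$ and $-f/b$ of a failure. A *word* is a concatenation of $k$ rounds, with at most $M$ letters other than $\mathsf H$. Each round is either the single letter $\mathsf H$, or a possibly empty string of $\mathsf O$s and $\mathsf F$s followed by $\mathsf S$. For a word $w$, let $|w|$ be the number of letters other than $\mathsf O$, and let $s(w)$ and $t(w)$ be the numbers of $\mathsf S$s and $\mathsf F$s.

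Given $i$ and $w$, take $z_0=P_i$ and $x=P_{i+|w|+1}$. Assign $P_{i+1},\dots,P_{i+|w|}$, in order, to the letters other than $\mathsf O$. We say that the chain *follows* $w$ from $P_i$ if $x\in P_i+T$ and, in each round,

- a vertex assigned to $\mathsf H$ lies in $W(z,|d(z)|)$;
- a vertex assigned to an $\mathsf F$ or $\mathsf S$ that is the $j$th letter of its round lies in $Q_j(z)$.

Here $z$ is the vertex that ended the previous round, or $z_0$ in the first round. For a bounded function $\psi\ge0$ vanishing outside $T$, define
$$Y_i(\psi)=\sum_w\frac{(-1)^{t(w)}}{(bq)^{s(w)+t(w)}}\,\psi(P_{i+|w|+1}-P_i)\,1\{\text{the chain follows }w\text{ from }P_i\}.\tag{2.4}$$
This statistic depends only on the $L=k+M+1$ steps after $P_i$.

A word is determined by the set of rounds that are hits, together with its other letters padded with $\mathsf O$s to length $M$. Therefore
$$|Y_i(\psi)|\le2^k\{1+2/(bq)\}^M\sup\psi.\tag{2.5}$$
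For fixed $a,b,\ell$ and $\theta$, the right-hand side is at most $e^{Ck^2}\sup\psi$.

**Proposition 2.1.** *Let $E'$ denote expectation given $\Lambda$ and $\mathcal F_i$, and suppose that $\Lambda\le\beta$ on the disc of radius $3\ell$ about $P_i$. Put $\|\psi\|=\int\psi$.*

(i) *The sum of the absolute values of the terms in* (2.4) *has conditional mean at most $\beta\Gamma(\beta)\|\psi\|$.*

(ii) *If $\beta\le b$, then $|E'Y_i(\psi)|\le2\beta\|\psi\|$.*

(iii) *If $\beta\le b$ and $\Lambda\ge a$ on the disc, then*
$$\Big|E'Y_i(\psi)-\int\psi(h)\Lambda(P_i+h)\,dh\Big|\le3\beta\|\psi\|\exp(\beta\ell^2-\kappa k/24).$$

For the class $\mathcal P(a,b,R)$, choose $\ell\ge2$ so large that the square $U=[\ell-1,\ell]\times[-\frac12,\frac12]$ lies in $T$ and is more than $R$ from the complement of $\mathcal C'$. Our estimator of intensity is
$$\hat\lambda=\frac1N\sum_{j=0}^{N-1}Y_{jL}(1_U),\qquad N=\lfloor n/L\rfloor.\tag{2.6}$$
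Its bias is $O(e^{-ck})$ and its summands are bounded by $e^{Ck^2}$. This suggests taking $k$ to be a small multiple of $\sqrt{\log n}$.

## 3. Theoretical properties

Suppose that $m$ independent chains, each of $n$ steps, are observed. Let
$$\mathcal R(m,n)=\inf_{\tilde\lambda}\ \sup_{\mathcal P(a,b,R)}E|\tilde\lambda-\lambda|,$$
where the infimum is over all estimators. Define $\mathcal R_{\rm iso}(m,n)$ in the same way for $\mathcal P_{\rm iso}(a,b,R)$.

**Theorem 3.1.** *Let $\theta\in(0,\pi/2)$, $0<a<b<\infty$ and $0<R<\infty$. There are constants $c,C>0$, depending only on these quantities, such that for all $m,n\ge1$,*
$$c\exp\{-C(\log m+\sqrt{\log n})\}\le\mathcal R_{\rm iso}(m,n)\le\mathcal R(m,n)\le C\exp\{-c(\log m+\sqrt{\log n})\}.\tag{3.1}$$
*For $m=1$ and large $n$, the upper bound is achieved by* (2.6) *with $k$ a suitable multiple of $\sqrt{\log n}$, rounded down.*

Thus the error from one chain decreases faster than any power of $1/\log n$, and more slowly than any power of $1/n$. Random starting points, by contrast, reduce it polynomially.

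The proof also limits confidence intervals. Suppose an interval computed from one chain has coverage at least $0.9$ throughout $\mathcal P_{\rm iso}(a,b,R)$. Then for some process in the class, which may depend on $n$, its length is at least $c\exp(-C\sqrt{\log n})$ with probability $0.8-o(1)$ or more. No block bootstrap applied to the steps can therefore give uniformly valid intervals of length $O(n^{-1/2})$.

The chain also contains information about clustering. For an isotropic process, Ripley's $K$-function is
$$K(\rho)=\lambda^{-2}\int_{|h|\le\rho}E\{\Lambda(0)\Lambda(h)\}\,dh.$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, for each $\rho>0$ there is an estimator $\hat K(\rho)$, computed from one chain of $n$ steps, such that*
$$\sup_{\mathcal P_{\rm iso}(a,b,R)}E|\hat K(\rho)-K(\rho)|\le C\exp(-c\sqrt{\log n}).$$
*The constants may depend also on $\rho$.*

Next we allow fields that are unbounded and have infinite range. Let $\Pi$ be a homogeneous Poisson process of parents, with positive intensity, and let
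$$\Lambda(x)=\lambda_*+\sum_{p\in\Pi}g(x-p),\tag{3.2}$$
where $\lambda_*\ge0$ and $g\ge0$. This is a Neyman–Scott process with Poisson cluster sizes, together with an optional Poisson background. Assume that for some $c,C,\eta>0$ and all $x$,
$$g(x)\le C(1+|x|)^{-2-\eta},\qquad\lambda_*+g(x)\ge c\exp(-C|x|^2).\tag{3.3}$$
Every Thomas process satisfies (3.3). So does every Matérn cluster process with a positive background.

**Theorem 3.3.** *Let $\theta\in(0,\pi/2)$. There are estimators $\tilde\lambda_n$, computed from one chain of $n$ steps and depending otherwise only on $\theta$, such that $\tilde\lambda_n\to\lambda$ in probability for every process satisfying* (3.2) *and* (3.3).

Finally we examine the roles of smoothness and positivity.

**Theorem 3.4.** *Let $\theta,a,b,R$ be as in Theorem 3.1.*

(i) *There are finite constants $B_1,B_2,\dots$ with the following property. Restrict $\mathcal P_{\rm iso}(a,b,R)$ to infinitely differentiable fields whose derivatives of each order $j$ are bounded by $B_j$. The minimax error from one chain is still at least $n^{-C/\log\log n}$ for large $n$.*

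(ii) *For every $\varepsilon>0$, the class $\mathcal P_{\rm iso}(0,b,R)$ contains two processes with different positive intensities whose infinite chains have laws within $\varepsilon$ in total variation. In particular, no estimator based on one chain is consistent throughout this class.*

These results describe what information a chain contains. The weights in (2.4) are far too large for the estimators to be recommended at ordinary survey sizes. The constants in the two exponents of (3.1) are not matched, and the lower bounds do not exclude faster rates within a correct parametric model. Theorem 3.3 does not cover log-Gaussian fields, or cluster processes that retain their parents as in the simulations of Hall, Melville and Welsh (2001).

## Appendix: Proofs

### A.1. Steering to the target

**Lemma A.1.** *Suppose that each of $k$ rounds moves from the current position $z$ either to a point of $W(z,|d(z)|)$, counted as a hit, or to a point of some $Q_j(z)$. Then $\sigma$ stays positive. If there are at most $\kappa k/16$ hits, the final position $z$ satisfies $\theta|x-z|^2\le2\ell^2e^{-\kappa k/24}$.*

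*Proof.* Put $u=\kappa r-y$ and $v=\kappa r+y$, so that $\sigma=\min(u,v)$ and $u+v=2\kappa r$. Define
$$\Psi=8\log(u+v)-\log u-\log v.$$
A displacement of length $t$ changes $u$ and $v$ by at most $1.1t$, and a displacement in $\mathcal C$ decreases $u+v$. We show inductively that no round reduces $\sigma$ by more than half. Initially $\sigma\ge\kappa e^{-k}/2$, so (2.3) then gives $\delta\le\kappa\sigma/32$ in every round.

Since $|d(z)|\le5\sigma/16$, a hit leaves at least half of each of $u$ and $v$. It therefore increases $\Psi$ by at most $\log4$.

For a move to a square, suppose by symmetry that $y\ge0$, so that $\sigma=u$ and $\tau=u/v\le1$. The displacement $d(z)$ replaces $(u,v)$ by $(u+\kappa u/2,\,v-\kappa u)$. It changes $\Psi$ by
$$8\log\Big\{1-\frac{\kappa\tau}{2(1+\tau)}\Big\}-\log(1+\kappa/2)-\log(1-\kappa\tau)\le-2\kappa\tau-\frac{15\kappa}{32}+2\kappa\tau=-\frac{15\kappa}{32}.$$
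Both new coordinates are at least $3\sigma/4$. The remaining displacement into the square alters each by a fraction at most $\kappa/12$, and so raises $\Psi$ by at most $\kappa/5$. The whole move leaves at least half of $\sigma$ and lowers $\Psi$ by at least $\kappa/4$. This completes the induction.

With at most $\kappa k/16$ hits, $\Psi$ falls by at least $\kappa k/8$ in total. Now $\Psi\ge6\log(2\kappa r)+\log4$ always, while initially $\Psi\le6\log(2\kappa\ell)+\log(16/3)$. Hence the final value of $r^2$ is at most $(4/3)^{1/3}\ell^2e^{-\kappa k/24}$. The lemma follows from $|x-z|^2\le17r^2/16$ and $\theta<\pi/2$. $\square$

### A.2. Proof of Proposition 2.1

Put $z_0=P_i$ and $f=\Lambda1_{V_i^c}$, and fix $x\in z_0+T$. Since $T\subset\mathcal C'$, we have $f(x)=\Lambda(x)$. By Lemma A.1, all hits and probes lie in the triangle $\{z:0<r\le\ell,\ |y|<\kappa r\}$, whose area is at most $\ell^2/4$. This triangle, and every sector used below, lies within $3\ell$ of $z_0$.

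A *script* is a word together with a permitted location for each letter. The location of an $\mathsf O$ that is the $j$th letter of its round is a point of $Q_j(z)$. Define a measure $\nu$ on scripts by summing over words and integrating over the locations in order. We use Lebesgue measure on the sector for a hit, and the uniform distribution on the square for a probe.

Let $\omega$ be the product, over the letters of a script, of $f$ for $\mathsf H$, $f/b$ for $\mathsf S$, $-f/b$ for $\mathsf F$ and $1$ for $\mathsf O$, with $f$ evaluated at the letter's location. Each sector $W(z,|d(z)|)$ has area at most $\ell^2$. Counting words as for (2.5), we obtain
$$\int|\omega|\,d\nu\le\Gamma(\beta).\tag{A.1}$$

*The real chain.* Delete the $\mathsf O$s from a script and append $x$. Let $A'$ and $I'$ be the searched set and the indicator in (2.2) for the resulting chain. By (2.2) and (2.4),
$$E'Y_i(\psi)=\int\psi(x-z_0)\Lambda(x)J'(x)\,dx,\qquad J'(x)=\int\omega\,I'\exp\Big(-\int_{A'}f\Big)d\nu.\tag{A.2}$$
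The same calculation with absolute values, together with (A.1), proves (i).

*The guided walk.* Assume from now on that $\beta\le b$. In a round ending with a hit at $z'$, the walk searches $W(z,|z'-z|)$. In any other round it searches $W(z,|d(z)|)$. Let $A_0$ be the union of these sectors, and let $I$ be the indicator that no hit lies in $A_0$. Let $A$ be the union of $A_0$ and $W(z,|x-z|)$, where $z$ is the final position. Put
$$J(x)=\int\omega\,I\exp\Big(-\int_Af\Big)d\nu.$$
The location of a failed probe has no effect on $A$ or $I$. Summing over the choice between $\mathsf O$ and $\mathsf F$ therefore restores the factor $1-f/b$. By the Mecke formula, $\omega I\exp(-\int_{A_0}f)$ then becomes the density of a completed guided walk. Hence
$$J(x)=E\Big[1\{\text{the walk is completed}\}\exp\Big(-\int_{A\setminus A_0}f\Big)\Big]\in[0,1].\tag{A.3}$$

*Comparison.* A hit adds the same sector to $A$ and $A'$, and so does the last step. In a probing round the real chain first searches a sector at $z$ with radius between $|d(z)|$ and $|d(z)|+\delta$. Its other sectors in that round lie within $2\delta$ of $z+d(z)$. The extra area is at most
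$$\theta(2|d(z)|\delta+\delta^2)+4\pi\delta^2\le\ell\delta.$$
Thus, after each round, the ground searched by the real chain contains that searched by the walk, and the excess has area at most $k\ell\delta$. In particular $I'\le I$, and the exponentials in $J$ and $J'$ differ by at most $bk\ell\delta$.

Each probe in the real chain, and also $x$, is reached by a step in $\mathcal C'$. By (2.1), such a vertex cannot be the first to lie in ground already searched. So $I'\ne I$ only if some hit lies in the excess left by the preceding rounds. That set is determined by the earlier locations. Integrating in reverse order shows that, for each of the $k$ rounds, this event has $|\omega|\,d\nu$-measure at most $bk\ell\delta\,\Gamma(b)$. Combining these bounds with (A.1) and (2.3) gives
$$|J'(x)-J(x)|\le(k+1)\,bk\ell\delta\,\Gamma(b)\le e^{-k}.\tag{A.4}$$
Part (ii) follows from (A.2)–(A.4).

*Success of the walk.* Suppose also that $\Lambda\ge a$ on the disc. Hits almost surely avoid $V_i$. By (2.1) and induction, so do all probes. Each probe therefore succeeds with conditional probability at least $a/b$. At most $k$ successes are needed, so the probability of abandonment is at most
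$$P\{\mathrm{Bin}(M,a/b)<k\}\le\exp\{k-Ma/(2b)\}\le e^{-k}.$$
The hits are distinct objects in a fixed triangle of area at most $\ell^2/4$. By the exponential Markov inequality, there are more than $\kappa k/16$ of them with probability at most $\exp(\beta\ell^2-\kappa k/16)$. Lemma A.1 and (A.3) now give
$$1-J(x)\le e^{-k}+\exp(\beta\ell^2-\kappa k/16)+2\beta\ell^2e^{-\kappa k/24}.$$
With (A.4), this yields $|J'(x)-1|\le3\exp(\beta\ell^2-\kappa k/24)$. Substitution in (A.2) proves (iii). $\square$

### A.3. Upper bound in Theorem 3.1, and proof of Theorem 3.2

By (2.1), the density $p_\Lambda(z_1,\dots,z_i)$ involves $\Lambda$ only outside $z_i+\mathcal C'$. The set $U^+=U\cup(U+\mathcal C')$ is more than $R$ from the complement of $\mathcal C'$. For fixed $z_1,\dots,z_i$, the density is therefore independent of the restriction of $\Lambda$ to $z_i+U^+$. By stationarity, for $h,h'\in U^+$,
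$$E\{\Lambda(P_i+h)\mid\mathcal F_i\}=\lambda,\qquad E\{\Lambda(P_i+h)\Lambda(P_i+h')\mid\mathcal F_i\}=E\{\Lambda(h)\Lambda(h')\}.\tag{A.5}$$

Proposition 2.1(iii), with $\beta=b$, now gives $|E\{Y_i(1_U)\mid\mathcal F_i\}-\lambda|\le Ce^{-\kappa k/24}$. The variables $Y_{jL}-E(Y_{jL}\mid\mathcal F_{jL})$ are martingale differences. Using (2.5), we find that
$$E|\hat\lambda-\lambda|\le Ce^{-\kappa k/24}+e^{Ck^2}\lfloor n/L\rfloor^{-1/2}.\tag{A.6}$$
Take $k=\lfloor c\sqrt{\log n}\rfloor$, with $c$ so small that $e^{Ck^2}\le n^{1/4}$. Since $L\le Ck$, we obtain $\mathcal R(m,n)\le C\exp(-c\sqrt{\log n})$ for large $n$. Enlarging $C$ extends this to all $n$.

To use $m$ chains, follow the small-distance principle of Patil, Burnham and Kovner (1979). For $t>0$,
$$\lambda t-\tfrac12b^2t^2\le P(\theta X_1^2<t)\le\lambda t.$$
The proportion of chains with $\theta X_1^2<t$, divided by $t$, thus has bias at most $b^2t/2$ and variance at most $b/(mt)$. Taking $t=m^{-1/3}$ gives $\mathcal R(m,n)\le Cm^{-1/3}$. The geometric mean of our two bounds is the upper bound in (3.1).

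For Theorem 3.2, take $\ell\ge\rho$ as well. Let $T'$ and $Y'$ be the versions of $T$ and $Y$ with $k'$ rounds, and let $\psi'$ be the indicator of $\{h\in T':|h|\le\rho\}$. Define $Z_i$ by multiplying the term for $w$ in $Y_i(1_U)$ by $Y'_{i+|w|+1}(\psi')$, and summing over $w$.

Condition that term on $\Lambda$ and $\mathcal F_{i+|w|+1}$. By Proposition 2.1(iii), its last factor may be replaced by
$$\int\psi'(h')\Lambda(P_{i+|w|+1}+h')\,dh'$$
with error at most $Ce^{-\kappa k'/24}$. By part (i), the total error so introduced is at most $C\Gamma(b)e^{-\kappa k'/24}$. This is $O(e^{-k})$ when $k'$ is a sufficiently large fixed multiple of $k$.

Since $\Lambda$ and $P_i$ are fixed in Proposition 2.1, we may next apply part (iii) with
$$\psi(h)=1_U(h)\int\psi'(h')\Lambda(P_i+h+h')\,dh'.$$
Then (A.5) and isotropy give
$$E(Z_i\mid\mathcal F_i)=\pi^{-1}\arctan(\kappa/2)\,\lambda^2K(\rho)+O(e^{-\kappa k/24}).$$
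Here we used that the tip removed from the wedge in defining $T'$ has area at most $e^{-2k'}$.

Also $|Z_i|\le e^{Ck^2}$, and $Z_i$ depends on at most $Ck$ steps. Averaging over disjoint blocks as in (A.6) therefore estimates $\lambda^2K(\rho)$ with mean error at most $C\exp(-c\sqrt{\log n})$. To obtain $\hat K(\rho)$, truncate $\hat\lambda$ to $[a,b]$ and divide by its square. $\square$

### A.4. Proof of Theorem 3.3

We use a directed version of the greedy lattice animal bound of Cox *et al.* (1993) and Martin (2002). Fix an integer $Q$. Call $v_j=(3j,y_j)\in\mathbb Z^2$, for $0\le j<N$, a *path* if $y_0=0$ and $|y_{j+1}-y_j|\le Q$.

**Lemma A.2.** *Let $\{\xi_v:v\in\mathbb Z^2\}$ be non-negative, with finite range of dependence and $E\xi_v^4\le s^4$ for all $v$. Then*
$$E\max_{\rm paths}N^{-1}\sum_j\xi_{v_j}\le Cs,$$
*where $C$ depends only on $Q$ and the range.*

*Proof.* Splitting $\mathbb Z^2$ into finitely many sublattices reduces the problem to independent variables. Suppose first that these are indicators with means at most $p$, and put $H=\lceil p^{-1/2}\rceil$. If $N\le H$, the expected sum over all accessible sites is at most $CN^2p\le CNp^{1/2}$.

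If $N>H$, record $\lfloor y_j/H\rfloor$ for $j=0,H,2H,\dots$. There are at most $C^{N/H}$ possible records. The paths with a given record lie in a set of at most $CNH$ sites, and the sum $\Sigma$ over that set satisfies $Ee^\Sigma\le e^{CNHp}$. By Jensen's inequality, the expected maximal sum is at most $C(N/H+NHp)\le CNp^{1/2}$.

In general, apply this bound to $1\{\xi_v>t\}$ with $p=\min(1,s^4/t^4)$, and integrate over $t$. $\square$

*The estimator.* For a large integer $\ell$, take
$$k=\ell^4,\qquad a=\exp(-\ell^3),\qquad b=\exp\{\exp(\ell^4)\},$$
and let $\psi$ be the uniform probability density on $[\ell/2,\ell]\times[-\kappa\ell/4,\kappa\ell/4]$. Let $N$ be the least integer exceeding $\ell$ times the square of the bound in (2.5).

Let $\tau_j$ be the index of the first vertex with abscissa at least $3j\ell$. If that abscissa is less than $(3j+1)\ell$, put $Y^{(j)}=Y_{\tau_j}(\psi)$. Otherwise say that strip $j$ is *missed*, and put $Y^{(j)}=0$. Define
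$$\bar Y_\ell=N^{-1}\sum_{j<N}Y^{(j)}.$$

Each $Y^{(j)}$ is $\mathcal F_{\tau_{j+1}}$-measurable. So the average of the martingale differences $Y^{(j)}-E(Y^{(j)}\mid\Pi,\mathcal F_{\tau_j})$ has variance at most $1/\ell$. Call non-negative variables $e_j$ *negligible* if $E(N^{-1}\sum_je_j)\to0$ as $\ell\to\infty$. To prove that $E|\bar Y_\ell-\lambda|\to0$, it remains to show this property for
$$e_j=|E(Y^{(j)}\mid\Pi,\mathcal F_{\tau_j})-\lambda|.$$
Constants below may depend on the process, but not on $\ell$.

Divide the plane into blocks $D_v=\ell(v+[0,1)^2)$. Let $D_{v_j}$ be the block in which the polygon through the vertices crosses abscissa $3j\ell$. Then $(v_j)$ is a path, with $Q=\lceil3\tan\theta\rceil+1$. Unless strip $j$ is missed, the disc of radius $3\ell$ about $P_{\tau_j}$ lies within $C_1\ell$ of $D_{v_j}$, where $C_1$ depends only on $\theta$.

*Large values of the field.* Let $n_v$ be one plus the largest number of parents in any of the $\ell^2$ unit squares of $D_v$. These variables are independent. If $\mu$ is the parent intensity, then for $t>0$,
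$$Ee^{tn_v}\le\ell^2\exp(t+\mu e^t),\qquad(En_v^4)^{1/4}=O(\log\ell).\tag{A.7}$$
Let $\pi_u$ be the probability distribution on $\mathbb Z^2$ proportional to $(1+|u|)^{-2-\eta}$. Summing the first bound in (3.3) block by block shows that, within $C_1\ell$ of $D_{v_j}$,
$$\Lambda\le\beta_j:=C_2\sum_u\pi_un_{v_j+u}.$$
The same summation bounds the contribution of parents more than $\ell$ from the point of evaluation by $C\ell^{-\eta}\beta_j$.

Put $t_0=k\ell^2+2M/b=O(\ell^4e^{\ell^3})$, so that $\Gamma(\beta)\le e^{t_0\beta}$, and define
$$F(\beta)=4(\beta-\ell/2)_++\exp\{(t_0+2)\beta-b\}.$$
If $\beta_j>\ell\ge\lambda$, then $e_j\le2F(\beta_j)$. This follows from Proposition 2.1(ii) when $\beta_j\le b$, and from part (i) otherwise.

By convexity, $F(\beta_j)\le\sum_u\pi_uF(C_2n_{v_j+u})$. Since $e^{Ct_0}=o(b)$ for every $C$, (A.7) gives $E\{F(C_2n_0)^4\}\to0$. Applying Lemma A.2 for each shift $u$ shows that $F(\beta_j)$ is negligible. The same lemma and (A.7) show that $\ell^{-\eta}\beta_j$ is negligible.

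*Missed strips.* If strip $j$ is missed, then $e_j=\lambda$ and one step crosses the whole strip. The sector of that step contains $W(z,\ell)$, where $z$ is the crossing point at abscissa $3j\ell$. Subdivide each block into a fixed, sufficiently large number of equal squares. One of these squares, in $D_{v_j}$ or an adjacent block, then contains no object.

Call a block *deficient* if one of its squares contains no background object and no offspring of a parent in that block. Blocks are deficient independently, with probability tending to zero. Lemma A.2 shows that missed strips make a negligible contribution.

*Small values of the field.* If $D_{v_j}$ contains a parent and $\ell$ is large, (3.3) gives $\Lambda\ge c\exp(-C\ell^2)\ge a$ within $C_1\ell$ of that block. If it contains no parent and $\beta_j\le\ell$, then $e_j\le3\ell$ by Proposition 2.1(ii). Blocks lack parents independently with probability $e^{-\mu\ell^2}$, so this contribution is negligible too.

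*The remaining case.* Here Proposition 2.1(iii) gives
$$e_j\le3\ell\exp(\ell^3-\kappa\ell^4/24)+\xi_{v_j},\qquad \xi_v=\sup_z\Big|\int\psi(h)\Lambda(z+h)\,dh-\lambda\Big|,$$
the supremum being over $z$ within $C_1\ell$ of $D_v$.

We claim that $E\xi_0^4\to0$. The field is ergodic and has all moments. The mean ergodic theorem therefore gives convergence in $L^4$ at each point of a net of mesh $\varepsilon\ell$, whose cardinality does not depend on $\ell$. By the Cauchy–Schwarz inequality, moving $z$ to the net changes the integral by at most $C\varepsilon^{1/2}$ times the root mean square of $\Lambda$ over a disc of radius $C\ell$. That root mean square is bounded in $L^4$. Letting $\varepsilon\to0$ proves the claim.

Replacing $g(x)$ by $g(x)1\{|x|\le\ell\}$ in the field changes $\xi_{v_j}$ by at most $C\ell^{-\eta}\beta_j$. The resulting array has range of dependence bounded in $\ell$, and its fourth moments still tend to zero. By Lemma A.2, $\xi_{v_j}$ is negligible. Hence $E|\bar Y_\ell-\lambda|\to0$.

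Finally, let $\ell(n)$ be the largest $\ell$ for which $(3N\ell)^3\le n$. Put $\tilde\lambda_n=\bar Y_{\ell(n)}$ if $P_n$ has abscissa at least $3N\ell$, and $\tilde\lambda_n=0$ otherwise. The second case requires $n$ objects in a triangle of area $O(n^{2/3})$, and so has probability tending to zero. $\square$

### A.5. A configuration that hides a spot

**Lemma A.3.** *There are finitely many disjoint open discs $G_0,G_1,\dots,G_J$ in the open unit disc $\mathbb D$, depending only on $\theta$, with the following property. Suppose a pattern has an object in each of $G_1,\dots,G_J$, and none in $\mathbb D\setminus\bigcup_{i\ge0}G_i$. Then a chain started outside $\mathbb D$, in any sampling direction, does not depend on the pattern in $G_0$.*

*Proof.* Write $e(\alpha)=(\cos\alpha,\sin\alpha)$, with angles measured from the sampling direction. Fix $\theta<\alpha_1<\alpha_2<\pi/2$. Call the pair $p_\pm=h-t_\pm e(\pm\alpha_\pm)$ a *screen* for the point $h$ if
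$$\alpha_1<\alpha_\pm<\alpha_2,\qquad0<t_\pm<\min(\tfrac12\sin\theta,\cos\alpha_2).$$
Neither $p_+$ nor $p_-$ has $h$ in its cone.

Suppose that $z=h-re(\alpha)$, with $r\ge\frac12$ and $0\le\alpha\le\theta$. The vector $p_+-z=re(\alpha)-t_+e(\alpha_+)$ has argument between $\alpha-\arcsin(t_+/r)$ and $\alpha$, so it lies in $\mathcal C$. Its squared length is
$$r^2-2rt_+\cos(\alpha_+-\alpha)+t_+^2<r^2.$$
For negative $\alpha$ the same holds for $p_-$. So if a screen is present, no chain can step to $h$ from a distance of $\frac12$ or more.

The conditions defining a screen are open. We can therefore find three disjoint discs of radius $\rho<\frac14$ in $\mathbb D$, a *core* centred at the origin and two *guards*, such that any pair of points from the two guards screens every point of the core. Reducing $\rho$, we can ensure that this remains true when the sampling direction is turned by up to $\rho$.

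Suppose both guards are occupied and $\mathbb D$ is empty outside these three discs. A chain from outside $\mathbb D$, in one of these directions, then has no way to enter the core. Since unvisited objects can be deleted without changing a chain, the contents of the core are irrelevant.

To cover all directions, take $J_0\ge\pi/\rho$ copies of this arrangement. Scale the $j$th by $\rho^{j-1}$ and rotate it through $2\pi j/J_0$, so that each copy fills the core of the preceding one. Let $G_0$ be the last core, and let $G_1,\dots,G_J$ be all the guards. For every direction, one of the copies hides its core, which contains $G_0$. $\square$

### A.6. Lower bound in Theorem 3.1, and proof of Theorem 3.4

*The processes.* Let $\chi,\chi_0,\dots,\chi_J$ be infinitely differentiable functions with values in $[0,1]$. Take $\chi$ equal to 1 on $\mathbb D$ and to 0 outside $2\mathbb D$. Take $\chi_i$ supported in $G_i$ and not identically zero. Put $\gamma=(b-a)/2$. For a scale $s\le R/16$, a level $t\in[a,a+\gamma]$ and $\iota\in\{0,1\}^{J+1}$, define the *patch*
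$$f_{t,\iota}(x)=(a+\gamma)\{1-\chi(x/s)\}+t\chi(x/s)+\gamma\sum_{i=0}^J\iota_i\chi_i(x/s).\tag{A.8}$$
It takes values in $[a,b]$, and equals $a+\gamma$ when $|x|\ge2s$.

From a Poisson process of intensity $R^{-2}$, delete every point that has another within $R/4$. The surviving *sites* have intensity $\zeta>0$. Centre a patch at each site, with an independent uniform rotation and independent parameters $(t,\iota)$ drawn from a law $\varpi$. Put $\Lambda=a+\gamma$ elsewhere. The patches are disjoint, and $\Lambda(x)$ depends only on the marked Poisson points within $3R/8$ of $x$. The process thus belongs to $\mathcal P_{\rm iso}(a,b,R)$.

*Two choices of $\varpi$.* Regard the pattern in a patch as the union of independent Poisson patterns, one for each term of (A.8). Put $A=s^2\int\chi$ and $A_i=\gamma s^2\int\chi_i$, and write $\Delta_x$ for a unit mass at $x$.

Give $\iota_0$ the signed measure $\mu_0=\Delta_1-\Delta_0$. For $i\ge1$, give $\iota_i$ the signed measure $\mu_i=\Delta_1-e^{-A_i}\Delta_0$. Mixing the law of the $i$th pattern over $\mu_i$ cancels the empty configuration exactly. What remains is a positive measure of mass $1-e^{-A_i}$, carried by non-empty configurations in $G_i$.

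For an integer $D\ge1$, take the nodes $t_j=a+\gamma j/D$, where $0\le j\le D$, and the Lagrange weights $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$ for extrapolation to zero. Then
$$\sum_jw_jt_j^r=1\{r=0\}\quad(0\le r\le D),\qquad\sum_j|w_j|\le\frac{(2bD/\gamma)^D}{D!}\le(2eb/\gamma)^D.$$
Give $t$ the signed measure $\mu_*=\sum_jw_je^{t_jA}\Delta_{t_j}$.

Conditionally on its size, the pattern with intensity $t\chi(x/s)$ has a law that does not depend on $t$. Its mixture over $\mu_*$ gives size $r$ the weight $\sum_jw_j(t_jA)^r/r!$. The mixture is therefore a unit mass at the empty configuration, plus a remainder of total variation norm at most
$$(2eb/\gamma)^D\sum_{r>D}\frac{(bA)^r}{r!}\le\frac{s^D}{D!}\le\frac12.\tag{A.9}$$
These inequalities hold for all $D\ge1$ once $s$ is below a fixed small constant, as we assume from now on.

The product $\mu_*\otimes\mu_0\otimes\dots\otimes\mu_J$ has total mass zero. By its Jordan decomposition it equals $Z(\varpi_1-\varpi_0)$, where $\varpi_0$ and $\varpi_1$ are probability laws and $1\le Z\le C^D$. Let $\lambda_0$ and $\lambda_1$ be the intensities of the corresponding processes. Every term of (A.8) not involving $\iota_0$ is annihilated by $\mu_0$, and $\mu_*$ has total mass at least $\frac12$ by (A.9). Hence
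$$\lambda_1-\lambda_0\ge\frac{\zeta A_0}{2Z}\prod_{i=1}^J(1-e^{-A_i})\ge c\,C^{-D}s^{2J+2}.\tag{A.10}$$

*Distance between the chain laws.* Condition on the sites and rotations. Suppose that no site is within $s$ of the origin, which fails with probability at most $\zeta\pi s^2$. Change the parameter law of one patch from $\varpi_0$ to $\varpi_1$, each other patch having either law. The change in the probability of an event concerning the chain is $Z^{-1}$ times an integral against the product measure above.

Split the mixture over $\mu_*$ into its empty configuration and its remainder. For the empty configuration, the scaled version of Lemma A.3 applies, because all guards are occupied. The chain then does not depend on $\iota_0$, and integration against $\mu_0$ gives zero. The remainder contributes at most $2s^D/D!$.

By (2.1), given $\Lambda$ and the past, a step exceeds $r$ with probability at most $e^{-a\phi r^2}$. Thus $\sum_{i\le n}X_i\le n/s^2$, except with probability at most $Cs^2$. That event, and the chain on it, are determined by the pattern within $n/s^2$ of the origin. This disc meets at most $Cn^2s^{-4}$ patches. Changing them one at a time shows that the two laws of $m$ independent chains have total variation distance
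$$d_{\rm TV}\le Cm\big(s^2+n^2s^{D-4}/D!\big).\tag{A.11}$$
For any estimator $\tilde\lambda$, the triangle inequality gives
$$E_0|\tilde\lambda-\lambda_0|+E_1|\tilde\lambda-\lambda_1|\ge(\lambda_1-\lambda_0)(1-d_{\rm TV}).\tag{A.12}$$

*Choice of $s$ and $D$.* For Theorem 3.1, take
$$s=c_1m^{-1/2}e^{-\sqrt{\log n}},\qquad D=\lceil2\sqrt{\log n}\rceil+6.$$
Then $n^2s^{D-4}\le s^2$, so $d_{\rm TV}\le2Cms^2\le\frac12$ if $c_1$ is small. Now (A.10) and (A.12) give the lower bound in (3.1).

Moreover, $d_{\rm TV}\to0$ as $n\to\infty$. An interval with coverage at least $0.9$ under both processes therefore contains both intensities with probability at least $0.8-o(1)$. This proves the remark after Theorem 3.1.

For Theorem 3.4(i), take $m=1$, a small fixed $s$, and $D=\lceil3\log n/\log\log n\rceil$. All derivatives of the fields are then bounded uniformly in $n$. Since $n^2/D!\to0$, (A.11) gives $d_{\rm TV}\le\frac12$ for large $n$. The assertion follows from (A.10) and (A.12).

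For Theorem 3.4(ii), use the same construction with $a=0$ and $\mu_*=\Delta_0$. The two intensities differ, and the chains are infinite because $\Lambda=b/2$ outside the patches. There is now no remainder in the mixture over $\mu_*$. If no site is within $s$ of the origin, changing finitely many patches therefore leaves the law of the chain unaltered.

Apply this to events involving $n$ steps of total length at most $r$. Let $r\to\infty$, and then $n\to\infty$. The laws of the two infinite chains differ by at most $\zeta\pi s^2$, which is less than $\varepsilon$ for small $s$. For $\varepsilon<1$ they are not mutually singular, as they would have to be if one estimator were consistent under both. $\square$
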